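# A Short Proof of the Ferris–Pang Theorem on Nondegenerate Solutions of Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a solvable monotone affine variational inequality over a polyhedron, Ferris and Pang proved that five properties are equivalent: existence of a nondegenerate solution, weak sharpness of the gap function, a global error bound, a simplified description of the solution set, and restricted minimum principle sufficiency. We give a short proof of the full theorem. The gap function is split into a polyhedral part and a quadratic part, and each property is shown to mean that every feasible zero of the polyhedral part is a solution. Only the Minkowski–Weyl theorem, Farkas' lemma and basic facts about relative interiors are assumed.

**Key Words.** Affine variational inequalities, nondegeneracy, gap function, error bounds, weak sharp minima, critical cone.

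## 1 Introduction

Goldman and Tucker [6] showed that a solvable linear complementarity problem with a skew-symmetric matrix has a strictly complementary solution. This fails for positive semidefinite matrices, and the failure can be detected through error bounds. Mangasarian [11] showed that, for a monotone linear complementarity problem, a nondegenerate solution yields a simpler description of the solution set and a sharper error bound. Ferris and Mangasarian [4] connected nondegeneracy with minimum principle sufficiency and weak sharp minima in convex quadratic programming. Burke and Ferris [1] developed the general theory of such minima.

Ferris and Pang [5, Theorem 1] brought these notions together for a solvable monotone affine variational inequality over a polyhedron. Later work studies weak sharpness for nonlinear variational inequalities through the dual gap function [12] and the primal gap function [10]. A general account of error bounds for variational inequalities is given in [3, Chapter 6].

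The difficult part of [5] is the construction of a nondegenerate solution from the error bound. The problem is first lifted to a mixed complementarity problem by adding multipliers. The error bound is carried to the lifted problem by two results on parametric linear programs: uniform weak sharpness and Lipschitz continuity of the solution sets. A theorem of [1] then gives minimum principle sufficiency for an associated quadratic program. Finally, an auxiliary linear program is dualized and the conclusion is brought back to the original problem.

The present proof removes all of these steps. In their place are two arguments of a few lines each, both in the original space. The first compares linear and quadratic growth along a segment (Lemma 3). The second applies Farkas' lemma at a relative interior point of a polyhedron (Lemma 4). We use no result of [5] and no strict complementarity theorem, and we prove the one case of Hoffman's error bound [9] that is needed. We know of no shorter proof, although our detailed comparison is with [5] and not with the text of [3].

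Several ingredients are borrowed. The constants $d$ and $\sigma$ below are those of Gowda and Pang [7]. Lemmas 2 and 5 follow the ideas of Lemmas 3 and 4 in [5]. The description of nondegeneracy by the critical cone is Robinson's [13]. Lemma 4 is in the spirit of Tucker's theorem on homogeneous systems [15], and it uses a device familiar from the theory of copositive-plus matrices [2, 8], namely (1) below. Our contribution is the direct route from the error bound to a nondegenerate solution, and the resulting organization of the whole proof.

## 2 Definitions and Review

Throughout, $q\in R^n$, the set $C\subseteq R^n$ is polyhedral, and $M\in R^{n\times n}$ is positive semidefinite but not necessarily symmetric. Since $M+M^T$ is symmetric and positive semidefinite,

$$v^TMv\le 0\quad\Longrightarrow\quad Mv=-M^Tv. \tag{1}$$

For $A\subseteq R^n$, we write $\operatorname{ri}A$ for the relative interior, $\operatorname{cone}A$ for the set of nonnegative combinations, and $A^*\equiv\{y\mid y^Tx\ge0\text{ for all }x\in A\}$ for the dual cone. The distance $\operatorname{dist}(x\mid A)$ is measured in any fixed norm.

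Let $F(x)\equiv q+Mx$. The problem AVI $(q,M,C)$ asks for $x\in C$ such that $F(x)\in(C-x)^*$. Its solution set $\mathrm{SOL}(q,M,C)$ is abbreviated to $S$ and is assumed nonempty. A solution $x$ is *nondegenerate* if

$$F(x)\in\operatorname{ri}\,(C-x)^*.$$

This is the condition $-F(x)\in\operatorname{ri}N_C(x)$ of [5], because the normal cone $N_C(x)$ equals $-(C-x)^*$.

The *gap function* is

$$g(x)\equiv x^TF(x)-\omega(x),\qquad\text{where}\quad \omega(x)\equiv\inf\{z^TF(x):z\in C\}.$$

The function $\omega$ is concave. On $C$, the function $g$ takes values in $[0,\infty]$ and vanishes exactly on $S$. We put

$$\mathrm{FEA}\equiv\{x\in C\mid\omega(x)>-\infty\},$$

which is the set of $x\in C$ with $F(x)\in(\operatorname{rec}C)^*$; see (9) below.

The set $S$ is a set of *weak sharp minima* of $g$ on $C$ if, for some $\alpha>0$,

$$g(x)\ge g(y)+\alpha\operatorname{dist}(x\mid S)\quad\text{for all }x\in C,\ y\in S.$$

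*Restricted minimum principle sufficiency* means that, for every $\bar x\in S$, each $x\in\mathrm{FEA}$ satisfying

$$g'(\bar x;x-\bar x)=0\quad\text{and}\quad\omega(x)=\omega(\bar x)+\omega'(\bar x;x-\bar x) \tag{2}$$

belongs to $S$. The primes denote one-sided directional derivatives, whose existence is verified in Lemma 5.

We assume the following three facts from convex analysis.

**(F1)** (Minkowski–Weyl [14, Theorem 19.1].) A nonempty set is polyhedral if and only if it equals $\operatorname{conv}G+\operatorname{cone}D$ for finite sets $G$ and $D$. In particular, $\operatorname{cone}(C-x)$ is polyhedral for $x\in C$.

**(F2)** (Farkas [14, §§19, 22].) If $K_1,K_2$ are polyhedral cones and $B$ is a matrix, then $K_1^*$ is polyhedral, $K_1^{**}=K_1$, and
$$\{u\in K_1\mid Bu\in K_2\}^*=K_1^*+B^TK_2^*.$$

**(F3)** ([14, Theorems 6.2 and 6.4].) A nonempty convex set $A$ has a nonempty relative interior. A point $x\in A$ lies in $\operatorname{ri}A$ if and only if $\operatorname{cone}(A-x)$ is a subspace.

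## 3 Preliminary Results

Let $x,y\in S$. Adding $(y-x)^TF(x)\ge0$ and $(x-y)^TF(y)\ge0$ gives $(x-y)^TM(x-y)\le0$. By (1), the vector

$$d\equiv(M+M^T)x$$

is therefore the same for all $x\in S$. So is the scalar $\sigma\equiv x^TMx$, since $2x^TMx=x^T(M+M^T)y=2y^TMy$. Define the convex function $h$ and the convex set $T$ by

$$h(x)\equiv(q+d)^Tx-\sigma-\omega(x),\qquad T\equiv\{x\in C\mid h(x)\le0\}.$$

The first result splits the gap function.

**Proposition 1** *For every $\bar x\in S$ and $x\in C$,*

$$g(x)=h(x)+(x-\bar x)^TM(x-\bar x), \tag{3}$$

$$h(x)=(x-\bar x)^TF(\bar x)+\sup_{z\in C}\,(\bar x-z)^TF(x). \tag{4}$$

*Consequently $0\le h\le g$ on $C$, $\ S\subseteq T\subseteq\mathrm{FEA}$, and*

$$T=\{x\in C\mid(x-\bar x)^TF(\bar x)=0,\ F(x)\in(C-\bar x)^*\}, \tag{5}$$

$$S=\{x\in T\mid(x-\bar x)^TM(x-\bar x)=0\}. \tag{6}$$

**Proof** Substituting $d=(M+M^T)\bar x$ and $\sigma=\bar x^TM\bar x$, we find

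$$(q+d)^Tx-\sigma\;=\;x^TF(x)-(x-\bar x)^TM(x-\bar x)\;=\;(x-\bar x)^TF(\bar x)+\bar x^TF(x).$$

Subtracting $\omega(x)$ gives (3) and (4). The first term on the right of (4) is nonnegative because $\bar x\in S$, and the second is nonnegative because $\bar x\in C$. Thus $h\ge0$ on $C$, with equality exactly when both terms vanish, which is (5). The inequality $h\le g$ and formula (6) follow from (3). Finally, $\omega$ is finite wherever $h$ is, so $T\subseteq\mathrm{FEA}$. $\square$

Next we describe $T$ near a solution $\bar x$. The *critical cone* at $\bar x$ is the polyhedral cone

$$K\equiv\operatorname{cone}(C-\bar x)\cap F(\bar x)^\perp .$$

**Proposition 2** *Let $\bar x\in S$ have critical cone $K$. Then $\bar x$ is nondegenerate if and only if $K^*$ is a subspace. Moreover,*

$$\operatorname{cone}(T-\bar x)=\{u\in K\mid Mu\in K^*\}. \tag{7}$$

**Proof** Put $w\equiv F(\bar x)$ and $N\equiv(C-\bar x)^*$, so that $w\in N$. By (F2),

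$$K^*=N+Rw=\operatorname{cone}(N-w),$$

where the second equality holds because $N$ is a convex cone containing $w$. The first assertion now follows from (F3).

By (5), $u\in T-\bar x$ if and only if

$$u\in(C-\bar x)\cap w^\perp\quad\text{and}\quad Mu\in N-w. \tag{8}$$

The two sets in (8) are convex, contain the origin, and generate the cones $K$ and $K^*$ respectively. Hence $tu$ satisfies (8) for some $t>0$ if and only if $u\in K$ and $Mu\in K^*$. This is (7). $\square$

The last preliminary result is a case of Hoffman's bound [9]. We include a standard argument for it.

**Proposition 3** *There is a $\gamma>0$ such that $\operatorname{dist}(x\mid T)\le\gamma h(x)$ for all $x\in C$.*

**Proof** Write $C=\operatorname{conv}G+\operatorname{cone}D$ as in (F1). Then

$$\omega(x)=\begin{cases}\min_{z\in G}z^TF(x)&\text{if }r^TF(x)\ge0\text{ for all }r\in D,\\-\infty&\text{otherwise.}\end{cases} \tag{9}$$

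So $P\equiv\{(x,t)\in C\times R\mid h(x)\le t\}$ is a polyhedron. By (F1), $P=\operatorname{conv}\{(x_i,t_i)\}+\operatorname{cone}\{(u_j,s_j)\}$ with finitely many generators. Since $h\ge0$ on $C$, all $t_i$ and $s_j$ are nonnegative. Fix $\bar x\in S$. Choose $\gamma>0$ so that $\|x_i-\bar x\|\le\gamma t_i$ whenever $t_i>0$, and $\|u_j\|\le\gamma s_j$ whenever $s_j>0$.

Let $x\in C$ with $h(x)$ finite, and write

$$(x,h(x))=\sum_i\lambda_i(x_i,t_i)+\sum_j\mu_j(u_j,s_j),\qquad\lambda,\mu\ge0,\quad\sum_i\lambda_i=1.$$

Replace each $(x_i,t_i)$ having $t_i>0$ by $(\bar x,0)\in P$, and delete each term having $s_j>0$. The result is a point $(y,0)\in P$. Thus $y\in T$, and $\|x-y\|\le\gamma\big(\sum_i\lambda_it_i+\sum_j\mu_js_j\big)=\gamma h(x)$. $\square$

## 4 The Main Result

**Theorem 1** (Ferris and Pang [5]) *Let $q\in R^n$, let $M\in R^{n\times n}$ be positive semidefinite, and let $C\subseteq R^n$ be polyhedral. If $S=\mathrm{SOL}(q,M,C)$ is nonempty, then the following are equivalent.*

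*(a) Some solution of AVI $(q,M,C)$ is nondegenerate.*

*(b) $S$ is a set of weak sharp minima of $g$ on $C$.*

*(c) For some $\gamma>0$, $\ \operatorname{dist}(x\mid S)\le\gamma g(x)$ for all $x\in C$.*

*(d) $S=\{x\in C\mid\omega(x)-(q+d)^Tx+\sigma\ge0\}$.*

*(e) Restricted minimum principle sufficiency holds.*

Since $g$ vanishes on $S$, statements (b) and (c) are the same, with $\gamma=1/\alpha$. Statement (d) says that $S=T$, or equivalently that $T\subseteq S$. We compare (a), (c) and (e) with this inclusion. The hypotheses of the theorem are in force in all five lemmas.

**Lemma 1** *Statement (a) implies statement (d).*

**Proof** Let $\bar x$ be a nondegenerate solution with critical cone $K$. Let $x\in T$ and $u\equiv x-\bar x$. By Proposition 2, $u\in K$, $Mu\in K^*$, and $K^*$ is a subspace. Hence $-Mu\in K^*$ as well, so $u^TMu=0$. By (6), $x\in S$. $\square$

**Lemma 2** *Statement (d) implies statement (c).*

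**Proof** If $S=T$, Propositions 3 and 1 give $\operatorname{dist}(x\mid S)\le\gamma h(x)\le\gamma g(x)$ for all $x\in C$. $\square$

The converse holds because $g$ is purely quadratic on $T$.

**Lemma 3** *Statement (c) implies statement (d).*

**Proof** Let $x\in T$. Let $\bar x$ be a point of the closed set $S$ nearest to $x$, and put $u\equiv x-\bar x$. For $0<t\le1$, the point $x_t\equiv\bar x+tu$ lies in $T$, so $g(x_t)=t^2u^TMu$ by (3). The triangle inequality and (c) give

$$t\|u\|=\operatorname{dist}(x\mid S)-\|x-x_t\|\le\operatorname{dist}(x_t\mid S)\le\gamma t^2u^TMu.$$

Dividing by $t$ and letting $t\downarrow0$ yields $u=0$. Thus $x\in S$. $\square$

We now produce a nondegenerate solution.

**Lemma 4** *Statement (d) implies statement (a). In fact, under (d) every point of $\operatorname{ri}S$ is nondegenerate.*

**Proof** The set $\operatorname{ri}S=\operatorname{ri}T$ is nonempty by (F3). Let $\bar x$ be any of its points, with critical cone $K$. By (7) and (F3),

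$$L\equiv\{u\in K\mid Mu\in K^*\}$$

is a subspace. Hence so is $L^*$, and (F2) gives $L^*=K^*+M^TK$.

Let $p\in K^*$. Then $p\in L^*$, so $-p\in L^*$. That is,

$$-p=r+M^Tv\quad\text{for some }r\in K^*,\ v\in K.$$

It follows that $v^TMv=-v^T(p+r)\le0$, and so (1) gives

$$Mv=-M^Tv=p+r\in K^*.$$

Thus $v\in L$. Since $L$ is a subspace, $-v\in L$, and therefore $-p=r+M(-v)\in K^*$. This shows that $K^*$ is a subspace, so $\bar x$ is nondegenerate by Proposition 2. $\square$

It remains to treat (e).

**Lemma 5** *For $\bar x\in S$ and $x\in\mathrm{FEA}$, the derivatives in (2) exist and are finite, and (2) holds if and only if $x\in T$. Hence statements (d) and (e) are equivalent.*

**Proof** Put $u\equiv x-\bar x$. The function $h$ is convex and nonnegative on $C$, with $h(\bar x)=0$ and $h(x)<\infty$. So the quotient $h(\bar x+tu)/t$ is nondecreasing in $t\in(0,1]$, and its limit $\delta\equiv h'(\bar x;u)$ as $t\downarrow0$ satisfies

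$$0\le\delta\le h(x).$$

By (3), $g'(\bar x;u)=\delta$. Since $h+\omega$ is affine on $\mathrm{FEA}$, the derivative $\omega'(\bar x;u)$ is also finite, and

$$\omega(\bar x)+\omega'(\bar x;u)-\omega(x)=h(x)-\delta.$$

Thus (2) says that $\delta=0$ and $h(x)=\delta$. In view of $0\le\delta\le h(x)$, this is equivalent to $h(x)=0$, that is, to $x\in T$. Because $T\subseteq\mathrm{FEA}$, statement (e) says exactly that $T\subseteq S$. $\square$

**Proof of Theorem 1** Lemmas 1–5 and the remark following the theorem give

$$\begin{array}{ccccc}(a)&\Leftrightarrow&(d)&\Leftrightarrow&(e)\\&&\Updownarrow&&\\&&(c)&\Leftrightarrow&(b)\end{array}$$

which is the assertion. $\square$

The extension of the Goldman–Tucker theorem in [5, Corollary 1] follows at once. In particular it covers every skew-symmetric $M$.

**Corollary 1** *Under the hypotheses of Theorem 1, suppose that $(M+M^T)x=0$ for all $x\in\mathrm{FEA}$. Then $\operatorname{ri}S$ is nonempty and consists of nondegenerate solutions.*

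**Proof** Let $\bar x\in S$ and $x\in T$. Both points lie in $\mathrm{FEA}$, so $(x-\bar x)^TM(x-\bar x)=0$. Hence $S=T$ by (6), and Lemma 4 applies. $\square$

## References

[1] J.V. Burke and M.C. Ferris, "Weak sharp minima in mathematical programming", *SIAM Journal on Control and Optimization* 31 (1993), pp. 1340-1359.

[2] R.W. Cottle, J.S. Pang, and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston (1992).

[3] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York (2003).

[4] M.C. Ferris and O.L. Mangasarian, "Minimum principle sufficiency", *Mathematical Programming* 57 (1992), pp. 1-14.

[5] M.C. Ferris and J.S. Pang, "Nondegenerate solutions and related concepts in affine variational inequalities", Computer Sciences Technical Report 1203, University of Wisconsin, Madison (1994); published in *SIAM Journal on Control and Optimization* 34 (1996), pp. 244-263. Result numbers refer to the report.

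[6] A.J. Goldman and A.W. Tucker, "Theory of linear programming", in H.W. Kuhn and A.W. Tucker, eds., *Linear Inequalities and Related Systems*, Princeton University Press, Princeton (1956), pp. 53-97.

[7] M.S. Gowda and J.S. Pang, "On the boundedness and stability of solutions to the affine variational inequality problem", *SIAM Journal on Control and Optimization* 32 (1994), pp. 421-441.

[8] M.S. Gowda and T.I. Seidman, "Generalized linear complementarity problems", *Mathematical Programming* 46 (1990), pp. 329-340.

[9] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* 49 (1952), pp. 263-265.

[10] Y. Liu and Z. Wu, "Characterization of weakly sharp solutions of a variational inequality by its primal gap function", *Optimization Letters* 10 (2016), pp. 563-576.

[11] O.L. Mangasarian, "Error bounds for nondegenerate monotone linear complementarity problems", *Mathematical Programming* 48 (1990), pp. 437-445.

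[12] P. Marcotte and D. Zhu, "Weak sharp solutions of variational inequalities", *SIAM Journal on Optimization* 9 (1998), pp. 179-189.

[13] S.M. Robinson, "Local structure of feasible sets in nonlinear programming, Part III: Stability and sensitivity", *Mathematical Programming Study* 30 (1987), pp. 45-66.

[14] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton (1970).

[15] A.W. Tucker, "Dual systems of homogeneous linear relations", in H.W. Kuhn and A.W. Tucker, eds., *Linear Inequalities and Related Systems*, Princeton University Press, Princeton (1956), pp. 3-18.
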